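\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\texttt{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{$d$-Dimensional Geometric Bin Covering is NP-hard\\ to approximate within $d^{1-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In $d$-Dimensional Geometric Bin Covering, axis-parallel boxes are to be divided into as many sets as possible so that each set can cover the unit cube. Boxes may overlap but may not be rotated.
Chleb\'ik and Chleb\'ikov\'a ruled out an APTAS for $d=2$. To our knowledge, no lower bound that grows with $d$ was known.
We show that for every sufficiently large fixed $d$ it is NP-hard to get an asymptotic approximation ratio better than $d/2^{O(\sqrt{\log d})}=d^{1-o(1)}$.
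Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio must be $\Omega(d/\log^4 d)$.

These bounds hold even if the algorithm is compared only with solutions that use at most $2^d$ boxes per bin, and in that form they are nearly optimal.
For all fixed $d$, $s$ and $\epsilon>0$, we give a polynomial-time algorithm that comes within a factor $d+\epsilon$ of every solution with at most $s$ boxes per bin.

In particular, there is a $(d+\epsilon)$-approximation when all sides are at least a constant $\delta>0$.
For such instances, already with $\delta=\frac14$, we show that it is NP-hard to get an asymptotic ratio better than $d^{1/2-o(1)}$.
\end{abstract}

\section{Introduction}
An instance $I$ of $d$-Dimensional Geometric Bin Covering is a list of closed axis-parallel boxes whose sides are rational numbers in $(0,1]$, written in binary.
A set of boxes \emph{covers a bin} if they can be translated so that their union contains $[0,1]^d$.
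The boxes may overlap and may stick out of the cube, but they are never rotated.
The goal is to find as many disjoint sets as possible, each of which covers a bin. We write $\opt(I)$ for the maximum.
For $d=1$ this is the Bin Covering problem.

Throughout, $d$ is a constant, so the exponent of a running time may depend on it.
The asymptotic approximation ratio of an algorithm is the limit superior of $\opt(I)$ divided by the number of bins it covers, as $\opt(I)\to\infty$.

Bin Packing and Bin Covering each have a vector version and a geometric version in higher dimensions.
Reductions from 3-Dimensional Matching show that none of these four problems has an asymptotic approximation scheme (APTAS) for $d=2$, unless $\mathrm P=\mathrm{NP}$ \cite{Woe97,Ray24,BCKS06,CC09}.
The resulting lower bounds are very close to $1$, and they do not say how the difficulty grows with the dimension.
We study this question for Geometric Bin Covering.

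We also consider two restrictions.
Let $\opt_s(I)$ be the largest number of bins that can be covered using at most $s$ boxes for each bin.
Call an instance \emph{$\delta$-large} if every side of every box is at least $\delta$.
Any $\lceil 1/\delta\rceil^d$ boxes of a $\delta$-large instance cover a bin, so such an instance has $\opt(I)=\opt_s(I)$ for $s=\lceil 1/\delta\rceil^d$.

\subsection{Related Works}
Bin Covering was introduced by Assmann, Johnson, Kleitman, and Leung \cite{AJKL84}, and Csirik, Johnson, and Kenyon \cite{CJK01} gave an APTAS for it.
The closest earlier result on the geometric version is that of Chleb\'ik and Chleb\'ikov\'a \cite{CC09}, who ruled out an APTAS in two dimensions.
A simple volume argument gives the asymptotic ratio $2^d$ (see Observation~\ref{obs:volume}).
We know of no earlier lower bound that grows with $d$, and of no earlier ratio subexponential in $d$, even for $\delta$-large instances.

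For Vector Bin Covering, Alon et al.\ \cite{AAC98} gave an $O(\log d)$-approximation.
Sandeep \cite{San21} proved a lower bound of $\Omega(\log d/\log\log d)$ when $d$ is part of the input.
For $d=2$, Ray \cite{Ray24} proved a lower bound of $\frac{998}{997}$, in the paper that repairs Woeginger's proof \cite{Woe97} for Vector Bin Packing.

On the packing side, Sandeep \cite{San21} showed that Vector Bin Packing is hard to approximate within $\Omega(\log d)$ for fixed $d$.
For Geometric Bin Packing, Caprara \cite{Cap08} obtained an asymptotic ratio of about $1.691^{d-1}$, and Ray and Sandeep \cite{RS23} proved a lower bound of $d^{1-\epsilon}$ when $d$ is part of the input.
The survey \cite{CKPT17} gives more background.

\subsection{Our Results}
Our main result, Theorem~\ref{thm:main}, is that for large fixed $d$ no polynomial-time algorithm has an asymptotic ratio below $d/2^{O(\sqrt{\log d})}$, unless $\mathrm P=\mathrm{NP}$.
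If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the bound improves to $\Omega(d/\log^4 d)$.
Both bounds hold even when the ratio is measured against $\opt_{2^d}$.

The reduction is from Independent Set in graphs of degree less than $k$, and it uses $O(k\log k)$ dimensions.
Its starting point is the device of Woeginger \cite{Woe97} and Ray \cite{Ray24}: an equality can be tested by two coordinates, one increasing and one decreasing in the encoded number.
In those reductions, one additional item makes up for a failed test, so the gap is small.
We obtain a large gap by letting the side lengths range over many scales.
The pieces that complete a cover are then so thin that they help only in bins whose large boxes match them.

In Section~\ref{sec:large} we adapt the reduction to $\frac14$-large instances, where it gives a lower bound of $d^{1/2-o(1)}$ unless $\mathrm P=\mathrm{NP}$.

In Section~\ref{sec:alg} we show how to cover $\opt_s(I)/(d+\epsilon)$ bins in polynomial time, for any fixed $d$, $s$ and $\epsilon$.
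The algorithm itself may put more than $s$ boxes in a bin.
Hence, if $\mathrm P\ne\mathrm{NP}$, the best ratio against $\opt_s$ is $d^{1-o(1)}$ for every constant $s\ge 2^d$. The best ratio on $\delta$-large instances is then between $d^{1/2-o(1)}$ and $d+\epsilon$ for every constant $\delta\le\frac14$.
We do not prove a polynomial upper bound for unrestricted instances.

\subsection{Preliminaries}
\label{sec:prelim}
Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$.
The independence number of a graph $G$ is $\alpha(G)$.
We use Tur\'an's bound in its algorithmic form: in a graph with $N$ vertices and average degree $D$, an independent set of size at least $N/(D+1)$ can be found in polynomial time.
Our lower bounds rest on the following results.

\begin{theorem}[Trevisan \cite{Tre01}; Bhangale and Khot \cite{BK19}]
\label{thm:is}
There is a constant $c>0$ such that, for all sufficiently large constants $\Delta$, Independent Set in graphs of maximum degree $\Delta$ has
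\begin{enumerate}[(a)]
\item no polynomial-time $\Delta/2^{c\sqrt{\log\Delta}}$-approximation unless $\mathrm P=\mathrm{NP}$, and
\item no polynomial-time $\Delta/(c\log^2\Delta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

Both of our reductions begin in the same way.
Let $k\ge10$ be a constant, and let $G$ be a graph on $[n]$ with maximum degree at most $k-1$.
Note that $\alpha(G)\ge n/k$.
Color the edges of $G$ properly with the colors $[k]$, which takes polynomial time \cite{MG92}.
Give each vertex $v$ labels $\lambda_1(v),\dots,\lambda_{2k}(v)\in[n]$ by setting, for $r\in[k]$,
\[
\lambda_r(v)=v,\qquad
\lambda_{k+r}(v)=
\begin{cases}
\min(u,v)&\text{if $uv$ is an edge of color $r$},\\
v&\text{if $v$ has no edge of color $r$}.
\end{cases}
\]
The \emph{slots of $v$} are the $2k$ pairs $(g,\lambda_g(v))$ with $g\in[2k]$.
There are at most $2kn$ slots in all.
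Each color class is a matching, which gives the following.

\begin{observation}
\label{obs:slots}
Two distinct vertices have a common slot if and only if they are adjacent.
\end{observation}

The reductions use $d=4km$ coordinate axes, where $m$ is a parameter.
The axes are divided into $2k$ \emph{groups}, indexed by $g\in[2k]$.
Each group has $m$ \emph{rising} axes and $m$ \emph{falling} axes.

\section{The Main Result}
\label{sec:main}
Let $m=\lceil2\log k\rceil$ and $\theta=1/\big(4n(2m)^{2k}\big)$.
For an axis $j$ and $t\in\{0,\dots,n+1\}$, define
\[
\gamma_j(t)=
\begin{cases}
\theta^{\,n+1-t}&\text{if $j$ is rising},\\
\theta^{\,t}&\text{if $j$ is falling}.
\end{cases}
\]
The instance $I_G$ has two kinds of boxes. All sides not mentioned have length $1$.
\begin{enumerate}[(a)]
\item For each slot $(g,t)$ there is one \emph{main box}. Its side on each axis $j$ of group $g$ is $1-\gamma_j(t)$.
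\item For each vertex $v$ and each choice of one axis $j_g$ from every group $g$, there is one \emph{filler of $v$}. Its side on axis $j_g$ is $\gamma_{j_g}(\lambda_g(v))$, for every $g\in[2k]$.
\end{enumerate}
There are $n(2m)^{2k}=1/(4\theta)$ fillers, and each side has $O(n\log n)$ bits.
So $I_G$ can be built in polynomial time.

\begin{observation}
\label{obs:complete}
For each vertex $v$, the main boxes of the slots of $v$ together with the fillers of $v$ cover a bin.
\end{observation}
\begin{proof}
Push the main boxes into the corner $(1,\dots,1)$ of the cube and the fillers into the corner $(0,\dots,0)$.
If a point $x$ of the cube lies in no main box, then every group $g$ has an axis $j_g$ with $x_{j_g}<\gamma_{j_g}(\lambda_g(v))$.
The filler for this choice of axes contains $x$.
\end{proof}

To analyze other covers, we record which main boxes they use.
We allow fractional values, since Section~\ref{sec:large} needs them.
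A \emph{load} is a function $w$ from the slots to $[0,1]$, extended by $0$ to the other pairs $(g,t)$.
We write $|w|$ for the sum of its values, and $w(g,J)=\sum_{t\in J}w(g,t)$ for $J\subseteq[n]$.
We say that $w$ \emph{leaks} if there are intervals $J_1,\dots,J_{2k}\subseteq[n]$, possibly empty, such that
\begin{enumerate}[(i)]
\item $w(g,J_g)\le\frac12$ for every group $g$, and
\item every vertex $v$ has a group $g$ with $\lambda_g(v)\in J_g$.
\end{enumerate}
We always write $J_g=\{p_g,\dots,q_g\}$, where $p_g=n+1$ and $q_g=n$ if $J_g$ is empty.

For a set $S$ of boxes of $I_G$, let $w_S(g,t)$ be $1$ if $S$ contains the main box of $(g,t)$, and $0$ otherwise.

\begin{lemma}
\label{lem:leak}
If $|w_S|\le k^2/20$ and $w_S$ leaks, then $S$ does not cover a bin.
\end{lemma}
\begin{proof}
Fix intervals satisfying (i) and (ii), and fix any placement of the boxes of $S$.
For an axis $j$ of group $g$, put
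\[
h_j=
\begin{cases}
\gamma_j(q_g+1)/3&\text{if $j$ is rising},\\
\gamma_j(p_g-1)/3&\text{if $j$ is falling}.
\end{cases}
\]
Choose a random point $x$ with independent coordinates, where $x_j$ is uniform on $[0,h_j]\cup[1-h_j,1]$.

Consider a main box in $S$, with slot $(g,t)$. By (i), we have $t\notin J_g$.
If $t>q_g$, then $\gamma_j(t)\ge3h_j$ on the $m$ rising axes of group $g$.
If $t<p_g$, the same holds on the $m$ falling axes.
On each of these axes the side of the box is shorter than $1-2h_j$, so it meets at most one of $[0,h_j]$ and $[1-h_j,1]$.
Hence the box contains $x$ with probability at most $2^{-m}\le1/k^2$.

Now consider a filler of a vertex $v$.
By (ii), there is a group $g$ with $p_g\le\lambda_g(v)\le q_g$.
On its chosen axis $j$ in this group, the filler has side $\gamma_j(\lambda_g(v))\le3\theta h_j$.
Hence it contains $x$ with probability at most $3\theta/2$.

So $x$ is covered with probability at most
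\[
\frac{k^2}{20}\cdot\frac1{k^2}+\frac1{4\theta}\cdot\frac{3\theta}2<1.\qedhere
\]
\end{proof}

The next lemma turns loads that do not leak into an independent set.
Its first step adapts the standard argument that a word containing every permutation of $k$ letters as a subsequence has length $\Omega(k^2)$ (cf.\ \cite{KK76}).

\begin{lemma}
\label{lem:decode}
Let $w_1,\dots,w_N$ be loads whose sum is at most $1$ on every slot.
Suppose that $|w_i|\le k^2/20$ and that $w_i$ does not leak, for every $i$.
Then an independent set of $G$ of size at least $N/(42\log k)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
First fix one index $i$.
Let the \emph{mass} of a vertex $v$ be $\sum_{r\in[k]}w_i(r,v)$, and call $v$ \emph{heavy for $i$} if its mass is at least $k/8$.
There are at most $2k/5$ heavy vertices.
Say that color $r$ is \emph{missing at $(i,v)$} if $w_i(k+r,\lambda_{k+r}(v))\le\frac12$.

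Divide the vertices that are not heavy into runs of consecutive integers, by scanning $1,\dots,n$.
End the current run as soon as its total mass reaches $k/8$, or the next vertex is heavy, or the scan is over.
Each run has mass less than $k/4$.
Each run but the last either has mass at least $k/8$ or is immediately followed by a heavy vertex.
So the number of runs is at most
\[
\frac{8|w_i|}{k}+1\le\frac{2k}5+1\le\frac k2.
\]
For each run $R$, more than $k/2$ of the groups $r\in[k]$ satisfy $w_i(r,R)\le\frac12$.
We can therefore greedily assign a different such group $r$ to each run $R$, and set $J_r=R$.

Suppose that we could also assign distinct colors to the heavy vertices, with each $v$ getting a color $r$ that is missing at $(i,v)$.
Setting $J_{k+r}=\{\lambda_{k+r}(v)\}$ and leaving all other intervals empty would show that $w_i$ leaks.
So no such assignment exists.
By Hall's theorem, we can find a nonempty set $W_i$ of heavy vertices such that
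\begin{equation}
\label{eq:hall}
\text{for each $v\in W_i$, fewer than $|W_i|$ colors are missing at $(i,v)$.}
\end{equation}

Now consider all the indices.
Since $1\le|W_i|\le2k/5$, there is a power of two $b$ such that $b\le|W_i|<2b$ for at least $N/\log k$ indices $i$.
Let $U$ be the set of pairs $(i,v)$ where $i$ is such an index and $v\in W_i$.
Then $|U|\ge bN/\log k$.
Form a graph $H$ on $U$ by joining distinct pairs $(i,v)$ and $(i',v')$ whenever $v=v'$ or $vv'$ is an edge of $G$.
The masses of one vertex add up to at most $k$ over all indices, so each vertex occurs in at most $8$ pairs.
The edges of $H$ are of three kinds.
\begin{enumerate}[(a)]
\item At most $\frac72|U|$ edges have $v=v'$.
\item At most $b|U|$ edges have $i=i'$.
\item For every other edge, $i\ne i'$ and $vv'$ is an edge of $G$, say of color $r$.
The vertices $v$ and $v'$ have the same slot in group $k+r$, and $w_i+w_{i'}\le1$ on this slot.
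So $r$ is missing at $(i,v)$ or at $(i',v')$, and we charge the edge to such a pair.
By \eqref{eq:hall}, a pair has fewer than $2b$ missing colors. Each of them determines at most one neighbor in $G$, and hence at most $8$ pairs.
So there are at most $16b|U|$ edges of this kind.
\end{enumerate}
The average degree of $H$ is thus at most $34b+7$.
Tur\'an's bound gives an independent set of $H$ of size at least
\[
\frac{|U|}{34b+8}\ge\frac{N}{42\log k}.
\]
The vertices occurring in its pairs are distinct and independent in $G$.
\end{proof}

Together, these statements show that the reduction preserves the optimum up to a factor $O(\log k)$.

\begin{lemma}
\label{lem:gap}
We have $\opt_{2^d}(I_G)\ge\alpha(G)$.
Conversely, given any solution of $I_G$ with $N$ bins, an independent set of $G$ of size at least $N/(55\log k)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
By Observations~\ref{obs:slots} and~\ref{obs:complete}, the vertices of an independent set give disjoint covers.
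Each has $2k+(2m)^{2k}\le2^{4km}=2^d$ boxes.

Now take $N$ disjoint covers.
There are at most $2kn$ main boxes, so at most $40n/k$ of the covers $S$ have $|w_S|>k^2/20$.
By Lemma~\ref{lem:leak}, the loads of the others do not leak, and we apply Lemma~\ref{lem:decode} to them.
We also find an independent set of size at least $n/k$ by Tur\'an's bound.
If the larger of the two independent sets has size $a$, then
\[
N\le42a\log k+40a\le55a\log k.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
There is a constant $C>0$ such that, for every sufficiently large fixed $d$, no polynomial-time algorithm for $d$-Dimensional Geometric Bin Covering has asymptotic approximation ratio
\begin{enumerate}[(a)]
\item below $d/2^{C\sqrt{\log d}}$, unless $\mathrm P=\mathrm{NP}$;
\item below $d/(C\log^4d)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
This remains true if the ratio is measured against $\opt_{2^d}$ instead of $\opt$.
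\end{theorem}
\begin{proof}
Take the largest $k$ with $4k\lceil2\log k\rceil\le d$, so that $k=\Theta(d/\log d)$.
Give every box side $1$ on the unused axes. This does not change which sets cover a bin.

Suppose an algorithm has asymptotic ratio $R$ against $\opt$ or against $\opt_{2^d}$.
Both quantities are at least $\alpha(G)\ge n/k$ on $I_G$.
So once $n$ exceeds a constant, the algorithm covers at least $\alpha(G)/(2R)$ bins. Smaller graphs can be solved exactly.
By Lemma~\ref{lem:gap}, we get a $(110R\log k)$-approximation for Independent Set in graphs of maximum degree $k-1$.
Both claims now follow from Theorem~\ref{thm:is}.
\end{proof}

\section{Geometric Bin Covering with large items}
\label{sec:large}
The fillers in Section~\ref{sec:main} are extremely thin.
We now show that a polynomial lower bound survives when all sides are at least $\frac14$.
Each main box is replaced by a family of boxes, and the fillers are controlled through their limited supply.

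Keep the labels, slots and groups of Section~\ref{sec:prelim}, and let $m=400k$. Thus $d=1600k^2$.
For real $t\in[0,n+1]$, define $c_j(t)\in[\frac14,\frac13]$ by
\[
c_j(t)=\frac14+\frac1{12(n+1)}\cdot
\begin{cases}
t&\text{if $j$ is rising},\\
n+1-t&\text{if $j$ is falling}.
\end{cases}
\]
A \emph{pattern} of a group is a subset $\sigma$ of its $2m$ axes.
It is \emph{sparse} if it has at most $m/3$ rising axes and at most $m/3$ falling axes.
The \emph{cell} $(g,t,\sigma)$ is the $2m$-dimensional box on the axes of group $g$ whose side is $c_j(t)$ for $j\in\sigma$ and $1-c_j(t)$ for $j\notin\sigma$.
The instance $I'_G$ has the following boxes.
\begin{enumerate}[(a)]
\item For each slot $(g,t)$ and each sparse pattern $\sigma$, there is a \emph{main box}. It equals the cell $(g,t,\sigma)$ on the axes of group $g$ and has side $1$ elsewhere.
\item For each vertex $v$ and each choice of non-sparse patterns $\sigma_1,\dots,\sigma_{2k}$, one for each group, there is a \emph{filler of $v$}. It is the product of the cells $(g,\lambda_g(v),\sigma_g)$.
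\end{enumerate}
This instance is $\frac14$-large and has $O(n)$ boxes.

\begin{observation}
\label{obs:largecomplete}
For each vertex $v$, the main boxes of the slots of $v$ together with the fillers of $v$ cover a bin.
\end{observation}
\begin{proof}
For each $g$, the cells $(g,\lambda_g(v),\sigma)$ tile the unit cube on the axes of group $g$ as a grid.
Place all the boxes according to these tilings.
A point that lies in a cell with a sparse pattern in some group is covered by a main box.
Every other point is covered by a filler.
\end{proof}

We define three distributions $\pi_0,\pi_+,\pi_-$ on the patterns of a group.
Each includes the axes independently.
Under $\pi_0$, every axis is included with probability $\frac14$.
Under $\pi_+$, the probability is $\frac12$ for rising axes and $\frac14$ for falling axes. Under $\pi_-$ it is the other way around.

\begin{observation}
\label{obs:tails}
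Every sparse pattern $\sigma$ satisfies $\pi_\pm(\sigma)\le\pi_0(\sigma)/k^2$.
Under $\pi_0$, a pattern is non-sparse with probability at most $2e^{-m/72}$.
\end{observation}
\begin{proof}
If $\sigma$ has $a\le m/3$ rising axes, then $\pi_+(\sigma)/\pi_0(\sigma)=3^a(2/3)^m\le(8/9)^{m/3}\le1/k^2$.
The case of $\pi_-$ is symmetric.
The second claim is Hoeffding's inequality with deviation $\frac13-\frac14=\frac1{12}$, applied to each half of the group.
\end{proof}

Give a main box with pattern $\sigma$ the \emph{weight} $\pi_0(\sigma)$.
For a set $S$ of boxes, let $w_S(g,t)$ be the total weight of the main boxes of slot $(g,t)$ in $S$.
The loads of disjoint sets add up to at most $1$ on every slot.
Give a filler with patterns $\sigma_1,\dots,\sigma_{2k}$ the weight
\[
\sum_{z}\ \prod_{g\in[2k]}\pi_{z_g}(\sigma_g),
\]
where $z$ ranges over the vectors in $\{0,+,-\}^{2k}$ with at least one entry $0$.
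By Observation~\ref{obs:tails}, the total weight of all fillers is at most
\begin{equation}
\label{eq:fillers}
n\cdot9^k\cdot2e^{-400k/72}\le16^{-k}\cdot\frac nk.
\end{equation}
Here we used $\frac{400}{72}-\ln144>\frac12$ and $2ke^{-k/2}\le1$ for $k\ge10$.

\begin{lemma}
\label{lem:largeleak}
Suppose that $|w_S|\le k^2/20$, that $w_S$ leaks, and that the fillers in $S$ have total weight less than $16^{-k}$.
Then $S$ does not cover a bin.
\end{lemma}
\begin{proof}
Fix intervals $J_g$ satisfying (i) and (ii), and fix any placement of $S$.
For an axis $j$ of group $g$, let $\tau_j=c_j(q_g+\frac12)$ if $j$ is rising, and $\tau_j=c_j(p_g-\frac12)$ if $j$ is falling.
Choose a random point $x$ with independent coordinates, where $x_j$ is uniform on $\{0,\tau_j,1-\tau_j,1\}$.

Since $\tau_j\le\frac13$, any two of these four values are at least $\tau_j$ apart, and any three span a length of at least $1-\tau_j$.
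Let $c\in[\frac14,\frac13]$.
If $c<\tau_j$, then an interval of length $c$ contains $x_j$ with probability at most $\frac14$, and one of length $1-c$ does so with probability at most $\frac34$.
If $c>\tau_j$, both probabilities are at most $\frac12$.
Let $x^g$ be the restriction of $x$ to group $g$.
It follows that any translate of the cell $(g,t,\sigma)$ contains $x^g$ with probability at most
\[
\pi_0(\sigma)\ \text{ if }t\in J_g,\qquad
\pi_+(\sigma)\ \text{ if }t>q_g,\qquad
\pi_-(\sigma)\ \text{ if }t<p_g.
\]

Let $A_g$ be the event that $x^g$ lies in the projection of some main box of $S$ belonging to group $g$.
By (i) and Observation~\ref{obs:tails},
\[
\Pr[A_g]\le w_S(g,J_g)+\frac{|w_S|}{k^2}<\frac34.
\]
The events $A_g$ are independent, so $x$ avoids all main boxes with probability at least $4^{-2k}=16^{-k}$.
By (ii), each filler has a group in which its label lies in $J_g$, so it contains $x$ with probability at most its weight.
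Hence $x$ lies in a filler with probability less than $16^{-k}$, and some point is uncovered.
\end{proof}

\begin{theorem}
\label{thm:large}
There is a constant $C>0$ such that, for every sufficiently large fixed $d$, no polynomial-time algorithm for $\frac14$-large instances of $d$-Dimensional Geometric Bin Covering has asymptotic approximation ratio
\begin{enumerate}[(a)]
\item below $\sqrt d/2^{C\sqrt{\log d}}$, unless $\mathrm P=\mathrm{NP}$;
\item below $\sqrt d/(C\log^3d)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Observations~\ref{obs:slots} and~\ref{obs:largecomplete} give $\opt(I'_G)\ge\alpha(G)$.
Conversely, take $N$ disjoint covers.
At most $40n/k$ of them have $|w_S|>k^2/20$.
By \eqref{eq:fillers}, at most $n/k$ of them contain fillers of total weight $16^{-k}$ or more.
By Lemma~\ref{lem:largeleak}, the loads of the rest do not leak.
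As in Lemma~\ref{lem:gap}, we find an independent set whose size $a$ satisfies
\[
N\le42a\log k+41a\le55a\log k.
\]
Now repeat the proof of Theorem~\ref{thm:main} with $k=\lfloor\sqrt d/40\rfloor$.
\end{proof}

\section{A $(d+\epsilon)$-approximation for bins with few items}
\label{sec:alg}
The usual approach is to round the boxes down to a constant number of shapes.
This opens cracks in every cover.
We show that the rounding can be chosen so that different covers mostly crack in different places, and then $d$ cracked covers together form a whole one.
The counting is the one familiar from shifted grids (see, e.g., \cite{Cha98}), but here the boxes cannot be shifted, and the different offsets come from different bins.
One axis is handled by the linear grouping of Fernandez de la Vega and Lueker \cite{FL81}.

Let $\Lambda=(\Lambda_1,\dots,\Lambda_d)$, where $\Lambda_j$ is a set of side lengths that occur on axis $j$ in the instance $I$.
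Let $I^\Lambda$ be obtained by rounding the $j$th side of every box down to the nearest element of $\Lambda_j$, for all $j$.
Boxes for which this is impossible are discarded.

\begin{lemma}
\label{lem:round}
For all positive integers $d,s$ and all $\eta\in(0,\frac12)$, there are constants $L$ and $M_0$ with the following property.
If $M=\opt_s(I)\ge M_0$, then there is a choice of $\Lambda$ with $|\Lambda_j|\le L$ for all $j$ such that
\[
\opt_{ds}(I^\Lambda)\ge(1-2\eta)\frac Md.
\]
\end{lemma}
\begin{proof}
Put $K=2+8s^2d^2/\eta$, $T=K^{2(d-1)}$ and $M_0=\max(2sd^2,dT)/\eta$.
Fix $M$ disjoint covers with at most $s$ boxes each, together with their placements.
By sliding boxes inward, we may assume that all of them lie inside the cube.

\emph{Combining covers.}
Let $b=\lfloor\eta M/(2sd^2)\rfloor\ge1$.
On each axis $j\ge2$, the projections of the placed boxes have at most $2sM$ endpoints, counted with multiplicity.
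Sort these endpoints and mark every $b$th one. Also mark $0$ and $1$.
This gives at most $K$ marks on each axis.
Call an open interval between consecutive marks a \emph{gap}.
Each gap contains fewer than $b$ endpoints.

Two covers \emph{clash} if both have an endpoint in the same gap of the same axis.
Each cover clashes with fewer than $2sdb$ others.
So while more than $2sd^2b$ covers remain, we can greedily remove $d$ of them, no two of which clash.
Since $2sd^2b\le\eta M$, we obtain at least $(1-\eta)M/d$ disjoint $d$-tuples of this kind.

\emph{Rounding the axes $2,\dots,d$.}
On each axis $j\ge2$, shrink every placed box to the longest interval between two marks that its projection contains.
Discard the box if there is no such interval.
We claim that the shrunken boxes of each $d$-tuple cover the cube.
Their union is closed, so it suffices to consider a point $x$ for which each of $x_2,\dots,x_d$ lies in a gap.
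Each of these $d-1$ gaps contains endpoints of at most one cover of the tuple.
Hence some cover of the tuple has no endpoint in any of them.
Take a box of that cover which contains $x$.
On each axis $j\ge2$, its projection contains the closure of the gap around $x_j$.
So it still contains $x$ after shrinking, which proves the claim.

The shrunken sides take at most $K^2$ values on each axis $j\ge2$.
For each such value $\ell$, put into $\Lambda_j$ the smallest $j$th side in $I$ that is at least $\ell$.
Rounding a box down to $\Lambda_j$ then leaves its $j$th side at least as long as its shrunken side.

\emph{Rounding the first axis.}
The \emph{type} of a shrunken box is the list of its sides on the axes $2,\dots,d$.
There are at most $T$ types.
Let $b'=\lfloor\eta M/(dT)\rfloor\ge1$.
For each type, list the boxes of that type used in the tuples as $B_1,B_2,\dots$, in nondecreasing order of their first sides.
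Put the first side of $B_i$ into $\Lambda_1$ whenever $b'$ divides $i$.
Then $|\Lambda_1|\le sM/b'\le2sdT/\eta$, so we can take $L=\max(K^2,2sdT/\eta)$.

Give up every tuple that uses one of the last $b'$ boxes of some list.
This loses at most $Tb'\le\eta M/d$ tuples.
In the remaining tuples, replace each $B_i$ by the rounded version of $B_{i+b'}$.
One of $i+1,\dots,i+b'$ is divisible by $b'$, so the new box is at least as long as the shrunken $B_i$ on the first axis.
The same holds on the other axes, because the two boxes have the same type.
We are left with at least $(1-2\eta)M/d$ disjoint covers in $I^\Lambda$, each with at most $ds$ boxes.
\end{proof}

\begin{theorem}
\label{thm:alg}
For all fixed $d$, $s$ and $\epsilon>0$, there is a polynomial-time algorithm that covers at least $\opt_s(I)/(d+\epsilon)$ bins.
In particular, for every fixed $\delta>0$, $d$-Dimensional Geometric Bin Covering has a $(d+\epsilon)$-approximation on $\delta$-large instances.
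\end{theorem}
\begin{proof}
Whether a placement covers the cube depends only on the order, with ties, of $0$, $1$ and the endpoints of the boxes on each axis.
For a constant number of boxes, we can try all such orders. Each is realizable exactly when a linear system of constant size is feasible.
So we can test in polynomial time whether constantly many boxes cover a bin, and find a placement if they do.

Choose $\eta$ with $d/(1-2\eta)\le d+\epsilon$, and take $L$ and $M_0$ from Lemma~\ref{lem:round}.
First try all solutions that have fewer than $M_0$ bins, with at most $s$ boxes in each.
This covers $\opt_s(I)$ bins if $\opt_s(I)<M_0$.

Next try each of the polynomially many choices of $\Lambda$ with $|\Lambda_j|\le L$.
The instance $I^\Lambda$ has at most $L^d$ distinct shapes, so there are only constantly many multisets of at most $ds$ shapes.
We determine which of them cover a bin.
We then find a solution of value $\opt_{ds}(I^\Lambda)$ by enumerating how often each multiset is used.
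Every solution of $I^\Lambda$ gives a solution of $I$, so by Lemma~\ref{lem:round} the best solution found has the required size.
\end{proof}

For comparison, we record the elementary bound that applies to all instances.

\begin{observation}
\label{obs:volume}
At least $\opt(I)/2^d-2^d$ bins can be covered in polynomial time.
\end{observation}
\begin{proof}
Round every side down to a power of two. The total volume is still at least $\opt(I)/2^d$.
While two boxes have the same shape and are not unit cubes, glue them together along an axis on which their side is less than $1$.
At the end there is at most one box of each shape other than the unit cube, and these boxes have total volume less than $2^d$.
All the other boxes are unit cubes.
\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
\item For unrestricted instances, the best asymptotic ratio lies between $d^{1-o(1)}$ and $2^d$, assuming $\mathrm P\ne\mathrm{NP}$.
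By Theorem~\ref{thm:alg}, a lower bound above $d$ would have to use bins with an unbounded number of boxes.
For $\frac14$-large instances, the exponent of $d$ lies between $\frac12$ and $1$.
We leave both gaps open, as well as the version in which boxes may be rotated.
\item The reduction of Section~\ref{sec:main} also gives an unconditional integrality gap for the configuration LP, which packs covers fractionally.
Each box lies in at most two of the $n$ covers of Observation~\ref{obs:complete}, so the LP has value at least $n/2$.
If $G$ is a disjoint union of $k$-cliques, then Lemma~\ref{lem:gap} gives $\opt(I_G)\le55(n/k)\log k$.
The asymptotic integrality gap is therefore $\Omega(d/\log^2d)$.
\item Theorem~\ref{thm:main} uses exponentially small sides.
In Theorem~\ref{thm:large} all sides are multiples of $\frac1{12(n+1)}$, so that bound also holds when the input is written in unary.
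\end{enumerate}

\end{document}
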